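\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\expklms}{\textnormal{\textsc{Exp-KL-MS}}}

\title{A Short Proof of the Regret Bound for\\
Exponential Kullback-Leibler Maillard Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

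\begin{document}
\maketitle

\begin{abstract}
We revisit the regret of Exponential Kullback-Leibler Maillard Sampling (\expklms), a randomized algorithm for $K$-armed bandits with exponential family rewards. \citet{qin2025} derive its asymptotic, minimax, Sub-UCB and variance-adaptive guarantees from one finite-time theorem. The hard part of that theorem concerns the rounds in which the optimal arm is underestimated, and its proof uses confidence thresholds, a clean event and peeling.

We replace all three by a deterministic inequality that follows from the AM--GM inequality. The resulting proof takes about two pages, needs no probabilistic tool beyond Doob's maximal inequality, and gives smaller constants for the underestimation term under the same assumptions. We also correct the statement. Its additive term $\sum_a\Delta_a$ is too small in general. We prove the theorem with $2\sum_a\Delta_a$ and show that the factor $2$ cannot be lowered.
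\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB) problem, an agent repeatedly chooses among $K$ arms and sees only the reward of the arm it chose. Arm $a\in[K]:=\{1,\dots,K\}$ has an unknown reward distribution $\nu_a$ with mean $\mu_a$. Write $I_t$ for the arm chosen in round $t$, $\mu_{\max}:=\max_a\mu_a$ for the best mean, and $\Delta_a:=\mu_{\max}-\mu_a$ for the gap of arm $a$. Performance over $T$ rounds is measured by
\[
  \Regret(T):=\sum_{t=1}^T\EE[\Delta_{I_t}].
\]
We consider rewards from a One-Parameter Exponential Distribution (OPED) family,
\begin{equation}\label{eq:oped}
  \Fcal_m=\bigl\{e^{x\theta-b(\theta)}\,m(dx):\theta\in\Theta\bigr\},
  \qquad b(\theta):=\ln\int e^{x\theta}\,m(dx),
\end{equation}
where $\Theta$ is an interval. Examples are the Bernoulli, Poisson and exponential distributions, and Gaussians of known variance.

For this setting, \citet{qin2025} introduce \expklms, which pulls an arm with a probability that decays exponentially in its empirical divergence from the best arm. Their Theorem~1 is a finite-time regret bound from which they obtain asymptotic optimality, a minimax ratio of $\sqrt{\ln K}$, the Sub-UCB criterion and an adaptive variance ratio. Nearly all the work in its proof goes into one quantity: the expected number of pulls of a suboptimal arm made while every empirical mean is below a level $y<\mu_{\max}$. With $d=\KL(y,\mu_{\max})$, this \emph{underestimation term} needs two bounds. One must be free of $T$, for the asymptotic result. The other must have order $\ln(Td\vee e)/d$, for the minimax result.

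\paragraph{Our contributions.}
\begin{itemize}
  \item We give a short, self-contained proof of the regret bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:qjz}). Both bounds on the underestimation term are read off from the single series
  \begin{equation}\label{eq:series}
     \sum_{k=1}^T e^{-kd}\,\min\Bigl\{k,\;1+2\ln\frac Tk\Bigr\}.
  \end{equation}
  Table~\ref{tab:comparison} compares the two analyses.
  \item We correct one constant. As printed, Theorem~1 of \citet{qin2025} has an additive term $\Delta_a$ for each arm, and it is false for Gaussian arms with a large gap (Proposition~\ref{pro:two}). We prove it with $\Delta_a$ replaced by $2\Delta_a$, which is best possible. We also prove it exactly as printed whenever the divergence $d$ attached to each arm is at most $1$.
\end{itemize}

\paragraph{Our techniques.}
We condition on all the rewards in advance. The underestimation term is then at most a sum of exponential weights, one for each sample size $k$ of the optimal arm, and it is also at most $T$. Next we replace the empirical divergence in each weight by its maximum over all later sample sizes. This makes the divergences monotone and leaves their Chernoff bound unchanged. By monotonicity, if the $k$-th weight exceeds $(T/k)^2$, then the first $k$ weights add up to at least $T$ even after being capped at that level. So we may cap the $k$-th weight at $(T/k)^2$ on every sample path, and there is no failure event whose probability must be bounded.

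\begin{table}[t]
\caption{Two analyses of the underestimation term of \expklms. Both use the maximal Chernoff inequality. Here $\ln_+s:=\ln(s\vee1)$.}
\label{tab:comparison}
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{qin2025} & This paper\\
\midrule
Confidence thresholds and clean event & Yes & No\\
Control of large weights & Peeling & AM--GM\\
Horizon-free bound & $1/d+1/d^2$ & $1/d^2$\\
Logarithmic bound & $(6+5e\ln(Td\vee e))/d$ & $(3+2\ln_+(Td))/d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\wedge$ and $\vee$ for minimum and maximum, set $\ln_+s:=\ln(s\vee1)$, and label the arms so that $\mu_1=\mu_{\max}$.

We use the standard construction in which the rewards are drawn before play begins \citep[Chapter~4]{lattimore2020}. The \emph{reward table} $R=(X_{a,j})_{a\in[K],\,j\le T}$ has independent entries $X_{a,j}\sim\nu_a$, and the $j$-th pull of arm $a$ returns $X_{a,j}$. Let $\hmu_{(k),a}$ be the average of $X_{a,1},\dots,X_{a,k}$, and let $N_{t,a}$ count the pulls of arm $a$ in rounds $1,\dots,t$. The agent's estimates after round $t$ are $\hmu_{t,a}:=\hmu_{(N_{t,a}),a}$ and $\hmu_{t,\max}:=\max_a\hmu_{t,a}$.

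\subsection{OPED family and variance function}

Our assumptions are those of Theorem~1 of \citet{qin2025}. In particular, the variance need not be bounded.

\begin{assum}\label{as:oped}
On $\Theta$, the derivative $b''$ exists, is continuous and is positive.
\end{assum}
\begin{assum}\label{as:reward}
All of $\nu_1,\dots,\nu_K$ lie in one known family $\Fcal_m$ of the form \eqref{eq:oped}.
\end{assum}

The means of the family form the interval $J:=b'(\Theta)$. For $x\in J$, let $\theta_x:=(b')^{-1}(x)$, and let $V(x):=b''(\theta_x)$ be the variance function. The Kullback-Leibler divergence between the members with means $x$ and $y$ is
\begin{equation}\label{eq:kl}
  \KL(x,y)=b(\theta_y)-b(\theta_x)-x(\theta_y-\theta_x)=\int_x^y\frac{v-x}{V(v)}\,dv .
\end{equation}
The integral form \citep{harremoes2016} follows by differentiating in $y$. It also defines $\KL(x,y)\in[0,\infty]$ on the closure $\bar J$, which is needed when an empirical mean is an endpoint of $J$.\footnote{We take $0\cdot\infty=0$. If an average falls outside $\bar J$, as it can when $\Theta$ is restricted, then $\hmu_{(k),a}$ denotes the nearest point of $\bar J$, which is the maximum likelihood estimate.} Splitting the integral at $y$ gives
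\begin{equation}\label{eq:super}
  \KL(x,z)\ge\KL(x,y)+\KL(y,z)\qquad\text{for }x\le y\le z .
\end{equation}
In particular, $\KL(x,y)$ can only grow when the interval $[x,y]$ is enlarged.

\section{Related Work}

We group earlier work by the part of the analysis that it supplies.

\subsection{Regret guarantees for Maillard sampling}
The sampling rule goes back to the Minimum Empirical Divergence algorithm of \citet{honda2011} and to \citet{maillard2011}. \citet{bian2022} give a finite-time analysis for sub-Gaussian rewards, and \citet{qin2023} give one for rewards in $[0,1]$. \citet{baudry2023} prove asymptotic optimality for many reward models, including exponential families. The closest work is \citet{qin2025}, which contains the only earlier proof of the theorem that we know of.

We keep the four-way split of arm pulls from \citet{bian2022} and \citet{qin2023,qin2025}, together with their treatment of the three easy cases. We also keep their comparison of the probability of pulling arm $a$ with that of pulling arm $1$, a device that \citet{agrawal2013} use for Thompson sampling.

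\subsection{Underestimation of the optimal arm}
That comparison leads to a sum of inverse sampling probabilities, and these are heavy-tailed. \citet{kveton2019} cap each term of such a sum at $T$. In our setting, this gives order $\ln(T)/d$ rather than $\ln(Td\vee e)/d$. \citet{jin2022} obtain the finer logarithm for Thompson sampling by restricting to an event on which the optimal arm stays above a lower confidence bound. \citet{qin2025} follow this route, and bound the probability of the complement by a peeling argument adapted from \citet{jin2023}. The scale $\ln(T/k)$ and the peeling that goes with it are familiar from MOSS \citep{audibert2009} and kl-UCB++ \citep{menard2017}.

We use the same scale, and the maximal inequality of \citet{menard2017}. Our tail integral is the double integral of \citet{qin2025} after a change of variable. The new step is to pass to a monotone sequence and cap its weights pathwise (Lemma~\ref{lem:cap}).

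\section{Algorithms}

Algorithm~\ref{alg:main} recalls \expklms. It is the case $L(k)=k-1$ of the framework of \citet{qin2025}, in which the divergence of an arm with $k$ samples is multiplied by an inverse temperature $L(k)$.

\begin{algorithm}[ht]
\caption{\expklms\ \citep{qin2025}}\label{alg:main}
\begin{algorithmic}
\STATE In rounds $t=1,\dots,K$, pull $I_t=t$.
\FOR{$t=K+1,\dots,T$}
  \STATE Give each arm the weight $w_{t,a}=\exp\bigl(-(N_{t-1,a}-1)\,\KL(\hmu_{t-1,a},\hmu_{t-1,\max})\bigr)$.
  \STATE Draw $I_t$ with probabilities $p_{t,a}=w_{t,a}/\sum_{a'}w_{t,a'}$, and pull it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An empirically best arm has weight $1$, so $p_{t,a}\le w_{t,a}\le1$. The algorithm's own randomness is independent of the reward table, so
\begin{equation}\label{eq:cond}
  \PP(I_t=a\mid R,I_1,\dots,I_{t-1})=p_{t,a}\qquad\text{for }t>K .
\end{equation}

\section{Performance Guarantees}

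For a suboptimal arm $a$ and $c\in(0,\frac12)$, define the positive numbers
\[
  D_a:=\KL(\mu_a+c\Delta_a,\mu_{\max}-c\Delta_a),\quad
  g_a:=\KL(\mu_a+c\Delta_a,\mu_a),\quad
  d_a:=\KL(\mu_{\max}-c\Delta_a,\mu_{\max}).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:oped} and~\ref{as:reward}, for all $T\ge1$, $\Delta\ge0$ and $c\in(0,\frac12)$, \expklms\ satisfies
\begin{equation}\label{eq:main}
  \Regret(T)\le T\Delta+\sum_{a:\Delta_a>\Delta}\Delta_a
  \left[2+\frac{1+\ln_+(TD_a)}{D_a}+\frac1{g_a}
  +\min\left\{\frac1{d_a^2},\,\frac{3+2\ln_+(Td_a)}{d_a}\right\}\right].
\end{equation}
\end{theorem}

Relaxing the terms one by one gives the original form of the bound.

\begin{corollary}[Theorem~1 of \citealp{qin2025}, corrected]\label{cor:qjz}
In the setting of Theorem~\ref{thm:main}, let $\kappa_a:=1\vee(2-1/d_a)$. Then
\begin{align}
  \Regret(T)\le{}& T\Delta+\sum_{a:\Delta_a>\Delta}\Delta_a
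  \left(\frac{\ln(TD_a\vee e)}{D_a}+\kappa_a+\frac1{D_a}+\frac1{g_a}\right)\nonumber\\
  &+\min\left\{\sum_{a:\Delta_a>\Delta}\Delta_a\left(\frac1{d_a}+\frac1{d_a^2}\right),\;
  \sum_{a:\Delta_a>\Delta}\Delta_a\,\frac{6+5e\ln(Td_a\vee e)}{d_a}\right\}.\label{eq:qjz}
\end{align}
\end{corollary}

\citet{qin2025} state \eqref{eq:qjz} with $1$ in place of $\kappa_a$, for $\Delta>0$ and $c\le\frac14$. Our $\kappa_a$ equals $1$ when $d_a\le1$ and is always below $2$. Some correction is unavoidable.

\begin{proposition}\label{pro:two}
If $\kappa_a$ is replaced by any constant $\kappa<2$, then \eqref{eq:qjz} fails for some $T$ and some two-armed Gaussian instance, with $\Delta=1$ and $c=\frac14$.
\end{proposition}

\paragraph{On the additive term.}
An arm with one sample has weight $1$ however poor that sample is, so \expklms\ soon pulls every arm a second time. The original proof loses this pull when it bounds $Te^{-L(u)D_a}$ by $1/D_a$ for $u=\ln(TD_a\vee e)/D_a$, although $L(u)=u-1$. The correction adds at most $\sum_a\Delta_a$ to the bound. It therefore does not affect the derivation of the four guarantees in \citet{qin2025}.

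\section{Proof Sketch}\label{sec:sketch}

This section sets up the case split and describes the main step. Full proofs are in the appendix.

Fix a suboptimal arm $a$, drop the index from $D_a,g_a,d_a$, and put
\[
  x:=\mu_a+c\Delta_a,\qquad y:=\mu_{\max}-c\Delta_a,\qquad u:=\frac{\ln_+(TD)}{D}.
\]
Among the rounds $t\le T$ with $I_t=a$, let
\begin{itemize}
  \item $\Acal_a$ count those with $N_{t-1,a}<u+1$ (arm $a$ has few samples);
  \item $\Gcal_a$ count those with $t>K$, $N_{t-1,a}\ge u+1$, $\hmu_{t-1,a}\le x$ and $\hmu_{t-1,\max}\ge y$ (the estimates are good);
  \item $\Bcal^1_a$ count those with $t>K$ and $\hmu_{t-1,a}>x$ (arm $a$ is overestimated);
  \item $\Bcal^2_a$ count those with $t>K$ and $\hmu_{t-1,\max}<y$ (the optimal arm is underestimated).
\end{itemize}
Every pull of arm $a$ is counted at least once, the initial pull by $\Acal_a$. The first three counts take a few lines each. For $\Bcal^2_a$, define for $1\le k\le T$
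\begin{equation}\label{eq:YW}
  Y_k:=\max_{k\le j\le T}\KL(\hmu_{(j),1}\wedge y,\;y),
  \qquad W_k:=\one{Y_k>0}\,e^{(k-1)Y_k}.
\end{equation}
These are functions of the reward table, and $Y_1\ge\dots\ge Y_T\ge0$. The core of the proof is
\begin{equation}\label{eq:core}
  \EE[\Bcal^2_a\mid R]\;\le\;T\wedge\sum_{k=1}^TW_k\;\le\;\sum_{k=1}^T\Bigl(W_k\wedge\frac{T^2}{k^2}\Bigr).
\end{equation}
The first inequality comes from the sampling rule, and the second from monotonicity and AM--GM. Integrating the Chernoff bound $\PP(Y_k>z)\le e^{-k(d+z)}$ then bounds the expectation of the right side by the series \eqref{eq:series}.

\section{Conclusions}

The finite-time regret bound of \expklms\ follows from the usual case split, one maximal inequality and one use of AM--GM. The bound on the underestimation term uses the reward model only through the monotonicity of $\KL$ and the tail of $Y_k$. It would be interesting to know whether the same argument shortens the finite-time analysis of Thompson sampling, or extends to nonparametric divergences.

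\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013. arXiv:1209.3353.

\bibitem[Audibert and Bubeck(2009)]{audibert2009}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Baudry et~al.(2023)]{baudry2023}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

\bibitem[Bian and Jun(2022)]{bian2022}
J.~Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. In \emph{AISTATS}, 2022. arXiv:2111.03290.

\bibitem[Harremo\"es(2016)]{harremoes2016}
P.~Harremo\"es. Bounds on tail probabilities in exponential families. arXiv preprint, 2016.

\bibitem[Honda and Takemura(2011)]{honda2011}
J.~Honda and A.~Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. \emph{Machine Learning}, 85, 2011.

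\bibitem[Jin et~al.(2022)]{jin2022}
T.~Jin, P.~Xu, X.~Xiao, and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In \emph{NeurIPS}, 2022. arXiv:2206.03520.

\bibitem[Jin et~al.(2023)]{jin2023}
T.~Jin, X.~Yang, X.~Xiao, and P.~Xu. Thompson sampling with less exploration is fast and optimal. In \emph{ICML}, 2023.

\bibitem[Kveton et~al.(2019)]{kveton2019}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Maillard(2011)]{maillard2011}
O.-A. Maillard. \emph{Apprentissage s\'equentiel: bandits, statistique et renforcement}. PhD thesis, Universit\'e Lille~1, 2011.

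\bibitem[M\'enard and Garivier(2017)]{menard2017}
P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{ALT}, 2017. arXiv:1702.07211.

\bibitem[Qin et~al.(2023)]{qin2023}
H.~Qin, K.-S. Jun, and C.~Zhang. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. In \emph{NeurIPS}, 2023. arXiv:2304.14989.

\bibitem[Qin et~al.(2025)]{qin2025}
H.~Qin, K.-S. Jun, and C.~Zhang. Achieving adaptivity and optimality for multi-armed bandits using Exponential Kullback-Leibler Maillard Sampling. arXiv:2502.14379, 2025.

\end{thebibliography}

\appendix

\section{Proof of Main Theorem (Theorem~\ref{thm:main})}

We use the notation of Section~\ref{sec:sketch}. The theorem follows from the three propositions of Appendix~\ref{app:props}, which rest on the two lemmas of Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
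At successive pulls of arm $a$, the count $N_{t-1,a}$ takes the values $0,1,2,\dots$, so $\Acal_a\le\lceil u+1\rceil\le u+2$. Since $N_{T,a}\le\Acal_a+\Gcal_a+\Bcal^1_a+\Bcal^2_a$, Propositions~\ref{pro:good}--\ref{pro:bad2} bound $\EE[N_{T,a}]$ by the bracket in \eqref{eq:main}. Finally, $\Regret(T)=\sum_a\Delta_a\EE[N_{T,a}]$, and the arms with $\Delta_a\le\Delta$ contribute at most $T\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qjz}]
In \eqref{eq:main}, use $2\le\kappa_a+1/d_a$ and move $1/d_a$ inside the minimum. Its entries become $1/d_a+1/d_a^2$ and $(4+2\ln_+(Td_a))/d_a$. Now use $\ln_+s\le\ln(s\vee e)$, and bound the sum of minima by the minimum of the sums.
\end{proof}

\section{Proof of Propositions}\label{app:props}

\subsection{The two easy terms}

\begin{proposition}\label{pro:good}
$\EE[\Gcal_a]\le1/D$.
\end{proposition}
\begin{proof}
If $N_{t-1,a}\ge u+1$ and $\hmu_{t-1,a}\le x<y\le\hmu_{t-1,\max}$, then \eqref{eq:super} gives $p_{t,a}\le w_{t,a}\le e^{-uD}\le1/(TD)$. Sum over $t$.
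\end{proof}

\begin{proposition}\label{pro:bad1}
$\EE[\Bcal^1_a]\le1/g$.
\end{proposition}
\begin{proof}
For each $k$, at most one pull of arm $a$ has $N_{t-1,a}=k$. By Lemma~\ref{lem:chernoff},
\[
  \EE[\Bcal^1_a]\le\sum_{k=1}^T\PP(\hmu_{(k),a}>x)\le\sum_{k\ge1}e^{-kg}=\frac1{e^g-1}\le\frac1g.\qedhere
\]
\end{proof}

\subsection{The underestimation term}

\begin{proposition}\label{pro:bad2}
$\EE[\Bcal^2_a]\le\min\bigl\{1/d^2,\;(3+2\ln_+(Td))/d\bigr\}$.
\end{proposition}

\begin{proof}
Let $Y_k$ and $W_k$ be as in \eqref{eq:YW}.

\medskip\noindent\textbf{Step 1: The tail of $Y_k$.}
Fix $z\ge0$. On $\bar J\cap(-\infty,y]$, the map $s\mapsto\KL(s,y)\in[0,\infty]$ is continuous and decreases to $0$. If it never exceeds $z$, then $\PP(Y_k>z)=0$. Otherwise $\KL(s,y)=z$ for some $s\in J$ with $s\le y$, and $Y_k>z$ forces $\hmu_{(j),1}<s$ for some $j\ge k$. By Lemma~\ref{lem:chernoff}, this has probability at most $e^{-k\KL(s,\mu_1)}$, and $\KL(s,\mu_1)\ge z+d$ by \eqref{eq:super}. In both cases
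\begin{equation}\label{eq:tail}
  \PP(Y_k>z)\le e^{-k(d+z)} .
\end{equation}
In particular, $Y_k$ is almost surely finite.

\medskip\noindent\textbf{Step 2: Proof of \eqref{eq:core}.}
Suppose that $t>K$ and $\hmu_{t-1,\max}<y$, and let $k=N_{t-1,1}$. Then $\hmu_{(k),1}\le\hmu_{t-1,\max}<y$, so $Y_k>0$ and $Y_k\ge\KL(\hmu_{(k),1},\hmu_{t-1,\max})$. Hence $W_k\,w_{t,1}\ge1\ge w_{t,a}$, which gives $p_{t,a}\le W_k\,p_{t,1}$. Using \eqref{eq:cond} first for arm $a$ and then for arm $1$,
\[
  \EE[\Bcal^2_a\mid R]
  \le\EE\Bigl[\sum_{t=K+1}^TW_{N_{t-1,1}}\,p_{t,1}\Bigm|R\Bigr]
  =\EE\Bigl[\sum_{t=K+1}^TW_{N_{t-1,1}}\one{I_t=1}\Bigm|R\Bigr]
  \le\sum_{k=1}^TW_k .
\]
The last step holds because at most one pull of arm $1$ has $N_{t-1,1}=k$. Since also $\Bcal^2_a\le T$, the first inequality of \eqref{eq:core} follows. The second is Lemma~\ref{lem:cap}.

\medskip\noindent\textbf{Step 3: Taking expectations.}
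By \eqref{eq:tail}, $\PP(W_k>0)\le e^{-kd}$. For $k\ge2$ and $v\ge1$, the choice $z=\ln(v)/(k-1)$ gives $\PP(W_k>v)\le e^{-kd}v^{-k/(k-1)}$. So for $k\ge2$ and $C\ge1$,
\[
  \EE[W_k\wedge C]=\int_0^C\PP(W_k>v)\,dv
  \le e^{-kd}\Bigl(1+\int_1^Cv^{-k/(k-1)}\,dv\Bigr)
  \le e^{-kd}\min\{k,\,1+\ln C\}.
\]
The final bound also holds for $k=1$, because $W_1\le1$. With $C=(T/k)^2$, \eqref{eq:core} now shows that $\EE[\Bcal^2_a]$ is at most the series \eqref{eq:series}.

The first entry of the minimum in \eqref{eq:series} gives $\sum_{k\ge1}ke^{-kd}=(2\sinh(d/2))^{-2}\le1/d^2$. For the second, use $\ln(T/k)\le\ln_+(Td)+\ln_+\frac1{kd}$ together with
\[
  \sum_{k\ge1}e^{-kd}\le\frac1d,
  \qquad
  \sum_{k\ge1}\ln_+\frac1{kd}\le\int_0^{1/d}\ln\frac1{vd}\,dv=\frac1d .
\]
This gives $(1+2\ln_+(Td))/d+2/d$, as claimed.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Capping the weights}

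\begin{lemma}\label{lem:cap}
Let $Y_1\ge\dots\ge Y_T\ge0$ be real numbers, and put $W_k=\one{Y_k>0}e^{(k-1)Y_k}$ and $C_k=(T/k)^2$. Then
\[
  T\wedge\sum_{k=1}^TW_k\le\sum_{k=1}^T(W_k\wedge C_k).
\]
\end{lemma}
\begin{proof}
The claim is clear if $W_k\le C_k$ for all $k$. Otherwise, fix $k$ with $W_k>C_k\ge1$. Then $k\ge2$, and $C_k=e^{(k-1)h}$ for some $h\in[0,Y_k)$. For $j\le k$ we have $Y_j>h$ and $C_j\ge C_k$, so $W_j$ and $C_j$ are both at least $e^{(j-1)h}$. By the AM--GM inequality,
\[
  \sum_{j=1}^k(W_j\wedge C_j)\ge\sum_{j=1}^ke^{(j-1)h}\ge k\,e^{(k-1)h/2}=k\sqrt{C_k}=T.\qedhere
\]
\end{proof}

\subsection{Maximal Chernoff bound}

The next lemma is standard \citep[Appendix~A]{menard2017}. We include its proof to keep the paper self-contained.

\begin{lemma}\label{lem:chernoff}
Let $s\in J$ and $1\le k\le T$. If $s<\mu_a$, then
$\PP\bigl(\min_{k\le j\le T}\hmu_{(j),a}<s\bigr)\le e^{-k\KL(s,\mu_a)}$.
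If $s>\mu_a$, the same bound holds for $\PP\bigl(\max_{k\le j\le T}\hmu_{(j),a}>s\bigr)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kl}, the likelihood ratio of mean $s$ against mean $\mu_a$ on the first $j$ rewards of arm $a$ is
\[
  \Lambda_j=\exp\Bigl(j\,\KL(s,\mu_a)+(\theta_s-\theta_{\mu_a})\sum_{i=1}^j(X_{a,i}-s)\Bigr).
\]
This is a nonnegative martingale with mean $1$. On either event there is a $j\ge k$ for which the sum has the same sign as $\theta_s-\theta_{\mu_a}$, and then $\Lambda_j\ge e^{k\KL(s,\mu_a)}$. Apply Doob's inequality $\PP(\max_{j\le T}\Lambda_j\ge\lambda)\le1/\lambda$.
\end{proof}

\section{On the Necessity of the Correction}

This section is not used in the proof of the upper bound.

\begin{proof}[Proof of Proposition~\ref{pro:two}]
Take two Gaussian arms with variance $1$ and gap $\gamma>1$. After round $2$, as long as arm $2$ has only one sample, its weight is $1$, so it is pulled with probability at least $\frac12$. Hence $\Regret(T)\ge(2-2^{2-T})\gamma$ for all $T\ge2$.

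With $c=\frac14$ we have $D_2=\gamma^2/8$ and $g_2=d_2=\gamma^2/32$. For $\Delta=1$ and fixed $T$, the right side of \eqref{eq:qjz}, with $\kappa$ in place of $\kappa_2$, is therefore $T+\kappa\gamma+O(\ln(\gamma)/\gamma)$ as $\gamma\to\infty$. Choose $T\ge2$ with $2-2^{2-T}>\kappa$, and then take $\gamma$ large.
\end{proof}

For example, with $\kappa=1$, $T=3$ and $\gamma=100$, the regret is at least $150$ while the bound is below $105$.

\end{document}
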